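# Logarithmically Many Mean-Fields for Uniformly Solvable LQG Games with Agents of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon LQG games in which the agents enter the population aggregate with arbitrary weights, so that no division into major and minor agents is given. We assume an entrywise $\ell^1$ bound on the Riccati matrices of the feedback Nash equilibrium. This bound holds for all weights when the horizon is short or the coupling is weak. We prove that, for $d\ge C$, a bounded number of individual states and $d$ weighted moments per agent type support an $\epsilon$-Nash equilibrium with $\epsilon\le (C/d)^{2d}$, uniformly in the population size and the weights. The resulting number of public signals, of order $\log(1/\epsilon)/\log\log(1/\epsilon)$, is optimal among linear state feedbacks with bounded gains in a scalar tracking game with power-law weights. For independent centred initial states, we also bound the error of the major-minor information pattern by the Herfindahl index of the unobserved agents. In a cost-coupled scalar tracking game, no strategies of bounded energy improve on this order.

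**Keywords:** LQG systems; major-minor mean-field games; heterogeneous weights; $\epsilon$-Nash equilibria

## 1. Introduction

Fixed-point arguments, master equations, rescaled Riccati equations and convex analysis have all been used to reduce large stochastic games to small ones [1–5]. The aim is a set of strategies which require little information and form an $\epsilon$-Nash equilibrium. In classical mean-field game (MFG) theory this is possible because every agent is negligible.

Huang [6] added an agent whose influence persists in the limit, and Nourian and Caines [7] treated nonlinear systems of this kind. Firoozi, Jaimungal and Caines [5] derive the major-minor LQG strategies by following a perturbation of each agent's control through the system, with the aim of not postulating the mean-field dynamics. One structural hypothesis remains in their analysis: a perturbation either moves the mean-field by an amount of order one or leaves it unchanged. The same division underlies the model with two major agents in [8] and the recent works [9, 10].

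Many populations have no such gap in size. Firm sizes, for example, approximately follow a power law. Independent shocks then produce aggregate fluctuations whose variance is proportional to the Herfindahl index, the sum of the squared weights [11]. Economists approximate heterogeneous populations by a few moments of the state distribution [12], or by the dominant firms together with a few moments of the others [13]. This raises two questions for LQG games. What is the mean-field when agents of all sizes are present, and how large must its dimension be?

The closest results concern more restricted populations. Huang and Zhou [4] and Ma and Huang [14] rescale the Riccati equations of the feedback equilibrium when the small agents have equal weights. Explicit equilibria for equal or asymptotically vanishing weights are obtained in [15]. Spectral reductions for graphon games, where each agent is negligible, are given in [16]. Another line of research estimates non-symmetric games and control problems under weak-interaction or structural conditions [17–19].

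This paper addresses both questions in feedback strategies, under a uniform solvability bound of the type used in [4, 14] (Assumption 3). The main results are as follows.

- The exact equilibrium is described by kernel equations in which an agent's weight is a variable. Their solution is holomorphic in that variable on a disc which does not depend on the population (Theorems 1 and 2).

- A bounded number of individual states, together with the moments $\sum_j w_j^{\,l}x^j$, $1\le l\le d$, of the other agents of each type, yield $\epsilon\le (C/d)^{2d}$ for $d\ge C$. The gains are computed from $O(d^3)$ matrix differential equations, whatever the number of agents (Theorem 4).

- For independent centred initial states, observing a set $\mathcal O$ of agents and predicting the rest yields $\epsilon\le C\sum_{j\notin\mathcal O}w_j^2$ (Theorem 5).

- Both orders are optimal in scalar tracking games. For observed agents this holds in the cost-coupled case, among all strategies of bounded energy (Theorem 6). For the number of signals it holds among linear state feedbacks with bounded gains, even if the signals vary with time (Theorem 7). With power-law weights, one then needs polynomially many observed agents in $1/\epsilon$, but only of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ aggregates.

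Assumption 3 is verified for short horizons, for weak coupling, and near solvable major-minor models (Theorem 3). It is not claimed for all data. The kernel representation extends the rescaling of [4, 14], and low-rank approximation of analytic kernels is classical [20]. The main new steps are the uniform analyticity of the equilibrium and a quantitative lower bound on its rank.

Section 2 recalls two facts from complex analysis. Section 3 formulates the game. Section 4 constructs the strategies, and Section 5 proves the lower bounds.

## 2. Complex Analysis Overview

**Lemma 1 (Interpolation Error).** *Let $f$ be a matrix function which is holomorphic in $|w|<\varrho$, continuous on the closed disc, and bounded by $1$. Let $\mathcal If$ be its Lagrange interpolant at distinct nodes $s_1,\dots,s_d$ of modulus at most $\varrho/2$. Then, for $|w|\le\varrho/2$,*
$$|f(w)-\mathcal If(w)|\le e(w):=2(2/\varrho)^d\prod_{l=1}^d|w-s_l|.$$
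*For such a function of two variables, interpolated in each, the error is at most $e_1(w)+e_2(v)+e_1(w)e_2(v)$.*

The first bound follows from Hermite's integral formula [21, Ch. 11]. The second follows from $1-\mathcal I_1\mathcal I_2=E_1+E_2-E_1E_2$, where $E_l=1-\mathcal I_l$.

**Lemma 2 (Minimum Modulus).** *There is an absolute constant $c_0$ with the following property. If $g$ is holomorphic in $|\tau|<2\tau_0$, $|g|\le M_g$ and $g(0)\ne0$, then*
$$|g(\tau)|\ge |g(0)|\,\big(|g(0)|/M_g\big)^{c_0}$$
*on a subset of $[\tau_0/2,\tau_0]$ of measure at least $\tau_0/4$.*

*Proof.* By the Riesz decomposition [22], $\log(M_g/|g|)$ is the sum of a nonnegative harmonic function and the Green functions of the zeros of $g$. The average of each summand over $[\tau_0/2,\tau_0]$ is at most an absolute constant times its value at $0$. For the harmonic part, and for poles of modulus at least $3\tau_0/2$, this is Harnack's inequality. For the other poles the average is bounded and the value at $0$ is at least $\log(4/3)$. Markov's inequality completes the proof. $\square$

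## 3. Weighted LQG Game Systems

### 3.1. Dynamics

There are $N$ agents. Agent $i$ has a type $k(i)\in\{1,\dots,K\}$ and a weight $w_i$. Its state $x^i_t\in\mathbb R^n$ satisfies
$$dx^i_t=(A_ix^i_t+F_iz_t+B_iu^i_t)\,dt+\sigma_i\,dW^i_t,\qquad z_t=\sum_{j=1}^Nw_j\Gamma_jx^j_t, \tag{1}$$
on $[0,T]$, where the $W^i$ are independent standard Wiener processes. All model matrices are constant and depend on the agent only through its type.

**Assumption 1.** The weights satisfy $w_1\ge\dots\ge w_N>0$ and $\sum_iw_i\le1$. The initial states are independent of the Wiener processes, and $\mathbb E|x^i_0|^2\le1$.

#### 3.1.1. Control $\sigma$-Fields

Let $\mathcal F^g$ be the filtration generated by all initial states and Wiener processes. Let $\mathcal U_g$ be the space of $\mathcal F^g$-progressive controls with $\|u\|^2:=\mathbb E\int_0^T|u_t|^2dt<\infty$.

For a set $\mathcal O$ of agents, control laws are called *$\mathcal O$-decentralized* if each $u^i$ is a causal function of the paths of $x^i$ and $(x^j)_{j\in\mathcal O}$.

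### 3.2. Cost Functionals

With $|y|_Q^2=y^\top Qy$, agent $i$ minimizes
$$J_i=\tfrac12\mathbb E\Big[|(x^i_T,z_T)|^2_{\widehat Q_i}+\int_0^T\big(|(x^i_t,z_t)|^2_{Q_i}+|u^i_t|^2_{R_i}\big)dt\Big]. \tag{2}$$

**Assumption 2.** $Q_i\ge0$, $\widehat Q_i\ge0$ and $R_i>0$.

A set of laws is an *$\epsilon$-Nash equilibrium* if no agent can lower its cost by more than $\epsilon$ with a control in $\mathcal U_g$. The other agents keep their laws, and hence react to the deviation.

**Remark 1.** Give one agent weight $1/2$ and $\Gamma=(2I,0)^\top$. Let the others share the weight $1/2$ equally, with $\Gamma=(0,2I)^\top$. This is the finite-horizon model of [5] without its affine terms and state-control cross terms, which are not treated here.

### 3.3. Feedback Nash Equilibrium

For block rows and block matrices, $\|\cdot\|_1$ denotes the sum of the operator norms of all blocks, and $\|\mathbf A\|_\infty=\max_j\sum_l|\mathbf A_{jl}|$. Thus $\|P\mathbf A\|_1\le\|P\|_1\|\mathbf A\|_\infty$. Riccati matrices and gains are functions of $\tau=T-t$, and a prime on a function denotes $d/d\tau$.

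Stack the states into $x\in\mathbb R^{nN}$. Let $\mathbf Q^i$ and $\widehat{\mathbf Q}^i$ be the matrices of the state costs in (2), and put $S_i=B_iR_i^{-1}B_i^\top$. The coupled Riccati equations of the game [23] are
$$\begin{aligned}(P^i)'&=P^i\mathbf A+\mathbf A^\top P^i+(P^i_{i\cdot})^\top S_iP^i_{i\cdot}+\mathbf Q^i,\qquad P^i(0)=\widehat{\mathbf Q}^i,\\ \mathbf A_{jl}&=\delta_{jl}A_j+w_lF_j\Gamma_l-S_jP^j_{jl}.\end{aligned} \tag{3}$$
The corresponding laws are $u^i=-(G^*x)^i$, where $G^*_{ij}=R_i^{-1}B_i^\top P^i_{ij}$.

**Assumption 3 (Uniform Solvability).** System (3) has a solution on $[0,T]$, and $\|P^i(\tau)\|_1\le M$ for all $i$ and $\tau$.

In Sections 3 and 4, constants $c,C>0$ depend only on the model matrices, $T$ and $M$. They never depend on $N$ or on the weights. In particular, $\|\mathbf A\|_\infty\le C$.

**Lemma 3 (Perturbed Laws).** *Let Assumptions 1–3 hold. Consider laws with square-integrable closed-loop solutions, also under unilateral deviations, and put $\nu^j=u^j+(G^*x)^j$. Suppose that $\max_j\|\nu^j\|\le\xi$. Suppose also that the increments caused by any deviation of any agent $i$ satisfy*
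$$\max_{j\ne i}\|\Delta\nu^j\|\le\xi\|\Delta\nu^i\|.$$
*Then the laws form a $C\xi^2$-Nash equilibrium.*

*Proof.* We have $dx^j=((\mathbf Ax)^j+B_j\nu^j)dt+\sigma_jdW^j$. Gronwall's inequality gives
$$\max_j\|x^j\|\le C(1+\max_j\|\nu^j\|),\qquad \max_j\|\Delta x^j\|\le C\max_j\|\Delta\nu^j\|. \tag{4}$$
Itô's formula for $\frac12x^\top P^ix$ yields
$$J_i=J_i^*+\mathbb E\int_0^T\Big(\tfrac12|\nu^i|^2_{R_i}+\sum_{j\ne i}\big((P^ix)^j\big)^\top B_j\nu^j\Big)dt,$$
where $J_i^*\le C$ does not depend on the controls. The last term is bilinear and is bounded by $C\max_l\|x^l\|\max_{j\ne i}\|\nu^j\|$. Hence, for $\xi\le1$,
$$\Delta J_i\ge(c-C\xi)\|\Delta\nu^i\|^2-C\xi\|\Delta\nu^i\|.$$
This is at least $-C\xi^2$ when $\xi$ is below a fixed threshold. Above the threshold, costs being nonnegative, the gain is at most $J_i\le C(1+\xi^2)\le C\xi^2$. $\square$

## 4. Solutions to Weighted LQG Game Problems

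### 4.1. Kernel Equations

Fix $\varrho\in(0,2]$ and a set $\mathcal M$ containing every agent with $w_i>\varrho/2$. Call its members *major* and the other agents *minor*. Define the set of labels
$$\Theta=\mathcal M\sqcup\Theta_0,\qquad \Theta_0=\{1,\dots,K\}\times\{w\in\mathbb C:|w|\le\varrho\}.$$
Agent $j$ has label $\theta_j=j$ if it is major, and $\theta_j=(k(j),w_j)$ otherwise. Put
$$\omega(j)=1,\quad\gamma(j)=w_j\Gamma_j\quad(j\in\mathcal M),\qquad \omega(k,w)=w,\quad\gamma(k,w)=\Gamma_k,$$
where $\Gamma_k$ is the matrix of type $k$. Write $\omega_j=\omega(\theta_j)$ and $\mu=\sum_j\omega_j\delta_{\theta_j}$. Then $z=\sum_j\omega_j\gamma(\theta_j)x^j$.

Let $\mathcal X$ be the space of triples $U=(p(\theta),q(\theta,v),r(\theta;v,\tilde v))$ of continuous $n\times n$ matrix functions of the labels such that:

- they are holomorphic in the disc variables;
- $p=p^\top$ and $r(\theta;v,\tilde v)=r(\theta;\tilde v,v)^\top$, with transposes taken without conjugation;
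- $p(\theta)=0$ and $q(\theta,\cdot)=0$ for $\theta\in\mathcal M$.

The *cells* of $\Theta$ are $\Theta_0$ and the singletons in $\mathcal M$. For a function of one or two labels, let $\|\cdot\|_*$ be the sum of its supremum norms over all cells, or all pairs of cells. Then $\mathcal X$ is a Banach space under
$$\|U\|=\sup_\theta\big(|p(\theta)|+\|q(\theta,\cdot)\|_*+\|r(\theta;\cdot,\cdot)\|_*\big).$$
A triple defines the matrices
$$\mathcal P^i[U]_{jl}=\delta_{ij}\delta_{il}\,p(\theta_i)+\delta_{ij}\,q(\theta_i,\theta_l)\omega_l+\delta_{il}\,\omega_jq(\theta_i,\theta_j)^\top+\omega_j\omega_l\,r(\theta_i;\theta_j,\theta_l), \tag{5}$$
and $\|\mathcal P^i[U]\|_1\le2\|U\|$.

The running costs have this form, with a triple $(\mathsf p,\mathsf q,\mathsf r)$. For minor $\theta$, split $Q_\theta$ into blocks and take
$$\mathsf p=Q^{xx}_\theta,\qquad\mathsf q=Q_\theta^{xz}\gamma(v),\qquad\mathsf r=\gamma(v)^\top Q_\theta^{zz}\gamma(\tilde v).$$
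For $i\in\mathcal M$, take $\mathsf r=g_i(v)^\top Q_ig_i(\tilde v)$, where $g_i(v)$ is the block column with entries $1_{\{v=i\}}I$ and $\gamma(v)$. The terminal costs define a triple $\widehat U$ in the same way.

Introduce
$$\begin{aligned}a(\theta)&=p(\theta)+\omega(\theta)q(\theta,\theta)^\top,&\alpha(\theta)&=A_\theta-S_\theta a(\theta),\\ b(\theta,v)&=q(\theta,v)+\omega(\theta)r(\theta;\theta,v),&\beta(\theta,v)&=F_\theta\gamma(v)-S_\theta b(\theta,v).\end{aligned}$$
The terms containing $\omega(\theta)$ measure the effect of an agent's own perturbation through the population. The *kernel equations* are $U(0)=\widehat U$ and
$$\begin{aligned}p'&=p\alpha+\alpha^\top p+a^\top S_\theta a+\mathsf p,\\ q'(\theta,v)&=\alpha(\theta)^\top q(\theta,v)+q(\theta,v)\alpha(v)+p(\theta)\beta(\theta,v)\\&\quad+\int q(\theta,s)\beta(s,v)\,\mu(ds)+a(\theta)^\top S_\theta b(\theta,v)+\mathsf q,\\ r'(\theta;v,\tilde v)&=L(\theta;v,\tilde v)+L(\theta;\tilde v,v)^\top+b(\theta,v)^\top S_\theta b(\theta,\tilde v)+\mathsf r,\end{aligned} \tag{6}$$
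where
$$L(\theta;v,\tilde v)=q(\theta,v)^\top\beta(\theta,\tilde v)+r(\theta;v,\tilde v)\alpha(\tilde v)+\int r(\theta;v,s)\beta(s,\tilde v)\,\mu(ds).$$
The right side of (6) is a polynomial map of degree two on $\mathcal X$. Since $\int|f|\,d\mu\le\|f\|_*$, its coefficients are bounded in terms of the model matrices alone. The equations also close on any set of labels containing the support of the measure.

**Theorem 1 (Exact Representation).** *If $U$ solves (6) on an interval starting at $0$, then $P^i=\mathcal P^i[U]$ solves (3) there, and*
$$P^i_{il}=\delta_{il}\,a(\theta_i)+b(\theta_i,\theta_l)\omega_l,\qquad\mathbf A_{jl}=\delta_{jl}\,\alpha(\theta_j)+\beta(\theta_j,\theta_l)\omega_l. \tag{7}$$

*Proof.* Setting $j=i$ in (5) gives (7). Consequently,
$$(P^i\mathbf A)_{jl}=P^i_{jl}\alpha(\theta_l)+\sum_mP^i_{jm}\beta(\theta_m,\theta_l)\omega_l.$$
Insert (5), add the transpose, and add $(P^i_{ij})^\top S_iP^i_{il}+\mathbf Q^i_{jl}$. The terms carrying the factors $\delta_{ij}\delta_{il}$, $\delta_{ij}\omega_l$ and $\omega_j\omega_l$ are the three right sides of (6). The terms carrying $\delta_{il}\omega_j$ are the transpose of the second. $\square$

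**Theorem 2 (Analyticity in the Weights).** *Under Assumptions 1–3 there are $\varrho\in(0,1]$ and $C_0$, depending only on the model matrices, $T$ and $M$, with the following property. For $\mathcal M=\{i:w_i>\varrho/2\}$, equations (6) have a solution on $[0,T]$ with $\|U\|\le C_0$. In particular,*
$$|G^*_{ij}|\le Cw_j\qquad(i\ne j). \tag{8}$$

*Proof.* Suppose that $U$ exists on $[0,\tau_1]$ and that $\varrho(1+\|U\|)^2\le1$ there. We show that, for all sufficiently small $\varrho$, this implies $\|U\|\le C_0$, where $C_0\ge\|\widehat U\|$ is independent of $\varrho$ and $\tau_1$. If also $\varrho(2+C_0)^2\le1$, continuation then gives the solution on $[0,T]$.

By Theorem 1 and uniqueness for (3), the matrices in (7) are those of Assumption 3. For minor $\theta$, the hypothesis gives
$$|a-p|^2\le\varrho,\qquad\|b(\theta,\cdot)-q(\theta,\cdot)\|_*\le1,\qquad|a-p|\,\|b(\theta,\cdot)\|_*\le1. \tag{9}$$

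**Step (a): the agent's own state.** For minor $\theta$,
$$p'=pA_\theta+A_\theta^\top p-pS_\theta p+\mathsf p+(a-p)^\top S_\theta(a-p).$$
Without the last term, this is a single-agent Riccati equation, which is solvable on $[0,T]$ by Assumption 2. The last term is $O(\varrho)$. Hence $|p|+|a|+|\alpha|\le C$ for small $\varrho$. For major $\theta$ this bound is trivial.

**Step (b): sums over the actual agents.** For $f=q,b,\beta,\gamma,\mathsf q$, let $f^\sharp$ be the block row whose $l$th block is $\omega_l$ times the value of $f$ at $v=\theta_l$. Let $r^\sharp_{jl}=\omega_j\omega_lr(\theta;\theta_j,\theta_l)$, and define $\mathsf r^\sharp$ likewise. We claim that
$$\|q^\sharp\|_1+\|b^\sharp\|_1+\|\beta^\sharp\|_1+\|r^\sharp\|_1\le C\qquad\text{for every }\theta. \tag{10}$$
For $\theta=i\in\mathcal M$ we have $q^\sharp=0$, $r^\sharp=P^i$ and $b^\sharp=P^i_{i\cdot}$, so Assumption 3 applies. For minor $\theta$, (6) and (7) give
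$$\begin{aligned}(q^\sharp)'&=\alpha^\top q^\sharp+q^\sharp\mathbf A+pF_\theta\gamma^\sharp+(a-p)^\top S_\theta b^\sharp+\mathsf q^\sharp,\\(r^\sharp)'&=r^\sharp\mathbf A+\mathbf A^\top r^\sharp+(q^\sharp)^\top\beta^\sharp+(\beta^\sharp)^\top q^\sharp+(b^\sharp)^\top S_\theta b^\sharp+\mathsf r^\sharp.\end{aligned}$$
Recall that $\|\mathbf A\|_\infty\le C$. Gronwall's inequality and (9) bound $q^\sharp$, then $b^\sharp$ and $\beta^\sharp$, and finally $r^\sharp$.

**Step (c): one free minor label.** Put
$$\psi=\sup_\theta\Big(\sup_{v\in\Theta_0}|q(\theta,v)|+\sum_j\omega_j\sup_{v\in\Theta_0}|r(\theta;\theta_j,v)|\Big).$$
For $v\in\Theta_0$ we have $|b(\theta,v)|+|\beta(\theta,v)|\le C(1+\psi)$. This follows from (9) for minor $\theta$, and from $b(i,v)=r(i;i,v)$ for major $i$. By (10), it follows that $|q'(\theta,v)|\le C(1+\psi)$. Moreover,
$$\begin{aligned}\omega_jL(\theta;\theta_j,v)&=(q_j^\sharp)^\top\beta(\theta,v)+\omega_jr(\theta;\theta_j,v)\alpha(v)+\sum_lr^\sharp_{jl}\beta(\theta_l,v),\\ \omega_jL(\theta;v,\theta_j)&=q(\theta,v)^\top\beta_j^\sharp+\sum_l\omega_lr(\theta;v,\theta_l)\mathbf A_{lj}.\end{aligned}$$
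Take the supremum over $v\in\Theta_0$ and sum over $j$. Each line is then at most $C(1+\psi)$, and so is the contribution of $(b_j^\sharp)^\top S_\theta b(\theta,v)$. Hence $\psi(\tau)\le C+C\int_0^\tau\psi$, and $\psi\le C$.

**Step (d): two free minor labels.** For $v,\tilde v\in\Theta_0$, the preceding bounds give $|r'|\le C(1+|r|)$, so $r$ is bounded there.

Steps (a)–(d) control every part of $\|U\|$. Finally, (8) follows from (7) if $j$ is minor, and from $M\le2Mw_j/\varrho$ if $j$ is major. $\square$

**Theorem 3 (Sufficient Conditions for Uniform Solvability).** *Under Assumptions 1–2, Assumption 3 holds with a constant $M$ independent of the population in each of the following cases.*

1. *$T\le T_0$, where $T_0>0$ depends only on the model matrices.*
2. *$T$ is arbitrary, and $\max_k|\Gamma_k|$ is below a threshold depending on $T$ and the other model matrices.*
3. *The population consists of a fixed, possibly empty, set $\mathcal M$ and of agents with sufficiently small weights and fixed total weight $\pi_k$ in type $k$. In addition, (6) is solvable on $[0,T]$ on the labels $\mathcal M\cup\{(k,0):k\le K\}$ for the measure $\sum_{j\in\mathcal M}\delta_j+\sum_k\pi_k\delta_{(k,0)}$.*

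*Proof.* In the norm $\max_i\|P^i\|_1$, the right side of (3) is a polynomial of degree two with uniformly bounded coefficients. This gives the first case. When all $\Gamma_k$ vanish, (3) decouples into single-agent equations. Continuous dependence gives the second case.

In the third case, extend the given solution as a constant on each disc. Integrals of such functions against $\mu$ depend on the minor weights only through the $\pi_k$. The extension therefore solves (6) up to an error $O(\varrho)$. For small $\varrho$, continuous dependence yields a bounded solution whenever the minor weights are at most $\varrho/2$. Theorem 1 then applies. $\square$

For the model of Remark 1, the finite system in the third case is, up to a scaling of coordinates, the system of matrix consistency equations in [5].

### 4.2. Mean-Fields and Consistency Equations

Take $\varrho$ and $\mathcal M$ from Theorem 2, so that $|\mathcal M|\le2/\varrho$. For $d\ge1$, define the mean-fields
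$$y^{k,l}_t=\sum_{j\notin\mathcal M,\ k(j)=k}w_j^{\,l}\,x^j_t,\qquad1\le k\le K,\quad1\le l\le d. \tag{11}$$
For each type, choose as nodes its $d$ largest distinct minor weights, or all of them if there are at most $d$. Let $\delta_d$ be the largest product of nodes among the types with more than $d$ distinct minor weights. Put $\delta_d=0$ if there is no such type. With $w_j=0$ for $j>N$, the arithmetic-geometric mean inequality gives
$$\delta_d\le w_1\cdots w_d\le d^{-d}.$$

Let $\widetilde\Theta$ consist of $\mathcal M$ and the nodes. Let $\mathcal I$ denote Lagrange interpolation in every disc variable; it does not act on major labels. Define a signed measure on $\widetilde\Theta$ by
$$\int f\,d\tilde\mu=\int\mathcal If\,d\mu.$$

The *consistency equations of order $d$* are equations (6) on $\widetilde\Theta$, with $\tilde\mu$ in place of $\mu$. They consist of $O((|\mathcal M|+Kd)^3)$ matrix equations. The minor weights enter only through the nodes and the first $d$ power sums of each type. Their solution defines the laws
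$$u^i_t=-R_i^{-1}B_i^\top\Big[(\mathcal I\tilde a)(\theta_i)\,x^i_t+\sum_j(\mathcal I\tilde b)(\theta_i,\theta_j)\,\omega_jx^j_t\Big]. \tag{12}$$
For minor $j$, the coefficient $(\mathcal I\tilde b)(\theta_i,\theta_j)$ is a polynomial of degree less than $d$ in $w_j$. Thus (12) uses only the agent's own state, the major states and the mean-fields (11).

**Theorem 4 ($\epsilon$-Nash Equilibrium for Arbitrary Weights).** *Under Assumptions 1–3 there is a constant $C$, independent of $N$ and the weights, such that the following holds whenever $C^d\delta_d\le1$, and in particular for every $d\ge C$.*

1. *The consistency equations of order $d$ have a unique solution on $[0,T]$.*
2. *The laws (12) have the form $u=-Gx$ with $\|G\|_\infty\le C$, and they form an $\epsilon$-Nash equilibrium with*
$$\epsilon\le(C^d\delta_d)^2\le C^{2d}(w_1\cdots w_d)^2\le(C/d)^{2d}.$$

*Hence $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ public scalar signals suffice as $\epsilon\to0$.*

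*Proof.* Put $\zeta=2(2/\varrho)^d\delta_d$. By taking $C$ large, we may assume that $\zeta$ is below any fixed threshold. It then suffices to prove that $\epsilon=O(\zeta^2)$.

**Step (a): the measure.** A minor weight is either a node or is smaller than all the nodes of its type. By Lemma 1, every $f$ which is holomorphic and bounded by $1$ on the discs satisfies $|f(\theta_j)-\mathcal If(\theta_j)|\le\zeta$ for all $j$. The minor weights sum to at most one, so
$$\Big|\int f\,d(\mu-\tilde\mu)\Big|\le\zeta.$$

**Step (b): the equations.** The number of cells is bounded. Replacing $\mu$ by $\tilde\mu$ therefore changes the right side of (6) by at most $C\zeta(1+\|U\|)^2$ in $\mathcal X$. By Theorem 2 and Gronwall's inequality, the modified equations have a solution $\widetilde U\in\mathcal X$ on $[0,T]$, with $\|\widetilde U-U\|\le C\zeta$. Its restriction to $\widetilde\Theta$ solves the consistency equations. Their right side is polynomial, so the solution is unique.

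**Step (c): the strategies.** Apply Lemma 1 to $\tilde a$ and $\tilde b$. At the labels of actual agents, $\mathcal I\tilde a$ and $\mathcal I\tilde b$ are within $C\zeta$ of $a$ and $b$. Since $\sum_j\omega_j\le C$, formula (7) gives $\|G-G^*\|_\infty\le C\zeta$.

Every conforming agent has $\nu^j=((G^*-G)x)^j$. By (4), for small $\zeta$ both hypotheses of Lemma 3 hold with $\xi=C\zeta$. $\square$

### 4.3. The Major-Minor Information Pattern

The classical construction observes a set $\mathcal O$ of agents and predicts the others. Put $\hat x^j=x^j$ for $j\in\mathcal O$. For $j\notin\mathcal O$, let $d\hat x^j=(\mathbf A\hat x)^jdt$ with $\hat x^j_0=0$. Consider the $\mathcal O$-decentralized laws
$$u^i=-G^*_{ii}x^i-\sum_{j\ne i}G^*_{ij}\hat x^j, \tag{13}$$
and let $\mathcal H(\mathcal O)=\sum_{j\notin\mathcal O}w_j^2$.

**Theorem 5 (Herfindahl Bound).** *Let Assumptions 1–3 hold, and let the initial states be independent and centred. For every $\mathcal O$, the laws (13) form a $C\mathcal H(\mathcal O)$-Nash equilibrium.*

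*Proof.* Write $\mathcal H=\mathcal H(\mathcal O)$, $e=x-\hat x$ and $\bar e=\sum_lw_l\Gamma_le^l$. A conforming agent has $\nu^j=\sum_{l\ne j}G^*_{jl}e^l$. If it is outside $\mathcal O$, then
$$de^j=\big((A_j-B_jG^*_{jj})e^j+F_j\bar e\big)dt+\sigma_j\,dW^j. \tag{14}$$
Without the term $F_j\bar e$, the solutions are independent and centred, with bounded variances. Any sum of them with coefficients $O(w_l)$ therefore has $L^2$ norm $O(\sqrt{\mathcal H})$. By Gronwall's inequality, $\bar e$ and its contribution to each $e^j$ have the same order. Now (8) gives $\max_j\|\nu^j\|\le C\sqrt{\mathcal H}$.

A deviation by $i\in\mathcal O$ leaves $e$ unchanged. If $i\notin\mathcal O$, then $d\Delta e^i=((\mathbf A\Delta e)^i+B_i\Delta\nu^i)dt$. Together with (14), this gives $\|\Delta e^i\|\le C\|\Delta\nu^i\|$, and then $\|\Delta e^j\|\le Cw_i\|\Delta\nu^i\|$ for $j\ne i$. By (8), for $j\neq i$,
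$$\|\Delta\nu^j\|\le Cw_i\|\Delta\nu^i\|\le C\sqrt{\mathcal H}\,\|\Delta\nu^i\|.$$
Lemma 3 completes the proof. $\square$

## 5. Scalar Tracking Systems

### 5.1. Dynamics and Cost Functionals

For the lower bounds, consider one type of scalar agent:
$$dx^i=(Ax^i+Fz+u^i)\,dt+\sigma\,dW^i,\qquad J_i=\tfrac12\mathbb E\int_0^T\big((x^i-hz)^2+(u^i)^2\big)dt. \tag{15}$$
Here $z=\sum_jw_jx^j$, $\sigma>0$ and $h\ne0$. Assumption 1 remains in force, but Assumption 3 is not needed. Constants now depend only on $A,F,h,\sigma,T$ and on the parameters $\Lambda,\chi$ below.

### 5.2. Observing Individual Agents

**Theorem 6 (Sharpness of the Herfindahl Bound).** *In (15), let $F=0$ and $h\le1$, and suppose that at least two agents lie outside $\mathcal O$. Consider any $\mathcal O$-decentralized laws, possibly nonlinear and history dependent, such that:*

- *the closed loop has a unique strong solution, with $x^j$ adapted to the initial states and noises of $\mathcal O\cup\{j\}$;*
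- *$\|u^j\|^2\le\Lambda$ for every $j$.*

*If these laws form an $\epsilon$-Nash equilibrium, then $\epsilon\ge c\,\mathcal H(\mathcal O)$.*

*Proof.* Let $i$ be a smallest agent outside $\mathcal O$. Put $\kappa=1-hw_i\ge1/2$ and $z^{-i}=z-w_ix^i$. No other agent is affected by a deviation of $i$. As in [5], the Gâteaux derivative of its cost is
$$\mathcal D_t=u^i_t+\kappa\,\mathbb E\Big[\int_t^Te^{A(s-t)}(\kappa x^i_s-hz^{-i}_s)\,ds\,\Big|\,\mathcal F^g_t\Big].$$
The Hessian is bounded, so $\epsilon\ge c\|\mathcal D\|^2$.

Fix $j\notin\mathcal O\cup\{i\}$. Divide $[0,T/2]$ into $m$ intervals of length $\ell$. On one of them, say $[t_j-\ell,t_j]$, the expected energy of $u^j$ is at most $\Lambda/m$. Put
$$\xi_j=\ell^{-1/2}(W^j_{t_j}-W^j_{t_j-\ell}),\qquad\phi_j(t)=\mathbb E[x^j_t\xi_j].$$
For a sufficiently large fixed $m$,
$$\phi_j(t_j)\ge\sqrt\ell\,\big(\sigma e^{-|A|T}-e^{|A|T}\sqrt{\Lambda/m}\big)\ge c.$$
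For $t\ge t_j$ we have $\dot\phi_j=A\phi_j+\mathbb E[u^j_t\xi_j]$, and the last term has squared $L^2$ norm at most $\Lambda$. Hence $\phi_j\ge c$ on an interval of length $c$ starting at $t_j$.

Let $Y_j(t)=\int_t^Te^{A(s-t)}\phi_j(s)ds$. On that interval, the derivative of $e^{At}Y_j$ is at most $-c$. Therefore $\int_{t_j}^TY_j^2\,dt\ge c$.

The control $u^i$ and all states other than $x^j$ are independent of $W^j$. Thus $\mathbb E[\mathcal D_t\xi_j]=-\kappa hw_jY_j(t)$ for $t\ge t_j$. The $\xi_j$ are orthonormal, so Bessel's inequality gives
$$\|\mathcal D\|^2\ge c\sum_{j\notin\mathcal O\cup\{i\}}w_j^2\ge\tfrac c2\,\mathcal H(\mathcal O).\qquad\square$$

### 5.3. Observing Linear Signals

A measurable linear feedback $u=-Gx$ *uses $d$ public signals* if, at each time, $G$ is the sum of a diagonal matrix and a matrix of rank at most $d$. The signals may be any time-dependent linear functions of the current states, and every agent may use them differently.

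**Theorem 7 (Necessary Number of Signals).** *In (15), let*
$$w_j=j^{-\chi}\Big/\sum_{l\le N}l^{-\chi},\qquad\chi>1. \tag{16}$$
*There is a constant $C$ with the following property. Let $d\ge2$ and $N\ge Cd$. If a linear feedback with $\|G\|_\infty\le\Lambda$ uses $d$ public signals and is an $\epsilon$-Nash equilibrium, then*
$$\epsilon\ge N^{-2}\exp(-Cd\log d).$$

*Proof.* We follow four steps:

- (a) compute the leading dependence of the equilibrium kernel on the weights;
- (b) show that a matrix of its Taylor coefficients is far from rank $d$;
- (c) transfer this property to the equilibrium gains;
- (d) show that the gains of an $\epsilon$-Nash equilibrium are close to those gains.

Use (6) with $\varrho=2$ and $\mathcal M=\emptyset$. Then $S=\gamma=\mathsf p=1$, $\mathsf q=-h$, $\mathsf r=h^2$ and $\widehat U=0$. For a small fixed $\tau_0\le T/2$, the solution is holomorphic for complex $|\tau|\le2\tau_0$ and has norm at most $1$. Step (d) imposes one further smallness condition on $\tau_0$, depending on $\Lambda$. By Theorem 1,
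$$G^*_{ij}(\tau)=w_j\,b(\tau;w_i,w_j)\qquad(i\ne j,\ 0\le\tau\le\tau_0). \tag{17}$$

**Step (a).** The Taylor coefficients of $U$ in $\tau$ are polynomials in the labels. Give the monomial $\tau^kw^iv^j\tilde v^l$ the *order* $k-i-j-l$. Write $O_m$ for a series all of whose monomials have order at least $m$.

Orders add under multiplication, and integration in $\tau$ raises them by one. Identifying two labels, setting a label to zero, or integrating a label against $\mu$ does not lower them. Induction on the power of $\tau$ in (6) therefore gives
$$p,q,r=O_1,\qquad a,b,\alpha,\beta=O_0.$$
Let $q_1,r_1$ be the parts of order one. The parts of $a$ and $b$ of order zero are $a_0=wq_1(w,w)$ and $b_0=wr_1(w;w,v)$. By (6),
$$q_1'=a_0b_0-h,\qquad r_1'=b_0(w,v)b_0(w,\tilde v)+h^2.$$
The unique series solution with zero initial values is
$$q_1=-\frac{\tan(hw\tau)}w,\qquad r_1=\frac{h\tan(hw\tau)}w.$$

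Let $\Delta$ denote the value at $v$ minus the value at $v=0$. Since $q_1$ and $r_1$ do not depend on $v$,
$$\Delta q,\ \Delta r=O_2,\qquad\Delta b,\ \Delta\beta=O_1,\qquad\Delta\alpha(v)=\tan(hv\tau)+O_1.$$
Apply $\Delta$ to the equation for $r(w;\tilde v,v)$. The two terms $q\beta$, the two integrals and the term $\alpha(\tilde v)r$ all contribute $O_2$. The remaining terms give
$$(\Delta r)'=\tan(hv\tau)\,r_1+h\tan(hw\tau)\,\Delta b+O_2.$$
Set $\tilde v=w$ and multiply by $w$. Since $\Delta b=w\Delta r+O_2$, its part $b_1$ of order one satisfies
$$b_1'=hw\tan(hw\tau)\,b_1+h\tan(hw\tau)\tan(hv\tau).$$
Hence $f(\tau;w,v):=\cos(hw\tau)\,b(\tau;w,v)$ satisfies
$$\Delta f=h\int_0^\tau\sin(hws)\tan(hvs)\,ds+O_2. \tag{18}$$

**Step (b).** Put $m=2d$. For $0\le i,j<m$, let $\Phi_{ij}(\tau)$ be the coefficient of $w^{2i+1}v^{2j+1}$ in $f$. Cauchy's estimates give $|\Phi_{ij}|\le C$ for $|\tau|\le2\tau_0$. By (18),
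$$\Phi_{ij}(\tau)=\frac{(-1)^i\,t_j}{(2i+1)!}\,\frac{(h\tau)^{2i+2j+3}}{2i+2j+3}+O(\tau^{2i+2j+4}),$$
where $t_j\ge2(2/\pi)^{2j+2}$ is the coefficient of $s^{2j+1}$ in $\tan s$. Cauchy's determinant formula gives
$$\det\Big(\frac1{2i+2j+3}\Big)=\frac{\prod_{i<j}4(j-i)^2}{\prod_{i,j}(2i+2j+3)}\ge(4m)^{-m^2}.$$
Thus $g(\tau)=\tau^{-(2m^2+m)}\det\Phi(\tau)$ is holomorphic and $|g(0)|\ge e^{-Cd^2\log d}$. By the maximum principle, $|g|\le e^{Cd^2}$ for $|\tau|\le2\tau_0$. Lemma 2 yields a set $\mathcal T\subset[\tau_0/2,\tau_0]$, of measure at least $\tau_0/4$, on which
$$|\det\Phi|\ge e^{-Cd^2\log d}.$$
The singular values $s_1\ge\dots\ge s_{2d}$ of $\Phi$ satisfy $|\det\Phi|\le s_1^d\,s_{d+1}^d$ and $s_1\le Cd$. Therefore
$$s_{d+1}(\Phi(\tau))\ge e^{-C_1d\log d}\qquad(\tau\in\mathcal T). \tag{19}$$

**Step (c).** Let $D=C_2d$, with a large integer $C_2$, and suppose that $N\ge3D$. Put
$$I=\{D+1,\dots,2D\},\qquad J=\{2D+1,\dots,3D\},\qquad\eta=w_D.$$
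Then $cD^{-\chi}\le\eta\le1/D$. The weights indexed by $I\cup J$ lie in $(0,\eta]$, and consecutive ones differ by at least $c\eta/D$. On $|w|\le\eta$, the $l$th Lagrange basis polynomial of either set is thus bounded by
$$\frac{(2\eta)^{D-1}}{(c\eta/D)^{D-1}(l-1)!\,(D-l)!}\le C^D.$$

Fix $\tau\in\mathcal T$. Suppose that $(b(\tau;w_i,w_j))_{I\times J}$ is entrywise within $\delta$ of a matrix of rank at most $d$. Scaling the rows shows that the same is true for $f$. The polynomial interpolating this matrix of rank at most $d$ is a sum of $d$ products $\varphi(w)\psi(v)$. By Lemma 1 and the preceding bound, it differs from $f$ by at most $C^D(\delta+\eta^D)$ on $|w|,|v|\le\eta$.

Its Taylor coefficients form a matrix of rank at most $d$. The coefficients used in $\Phi$ have total degree less than $8d$. Cauchy's estimates and (19) give
$$e^{-C_1d\log d}\le C^D\eta^{-8d}(\delta+\eta^D),$$
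where $C$ does not depend on $C_2$. For $C_2\ge16$, the term containing $\eta^D$ is at most $C^DD^{-D/2}$. For a sufficiently large fixed $C_2$, this is less than half of the left side. Hence $\delta\ge e^{-Cd\log d}$.

Since $I$ and $J$ are disjoint, the matrix $(G_{ij}/w_j)_{I\times J}$ has rank at most $d$. Using (17) and $w_{3D}\ge cD^{-\chi}$, we obtain
$$\int_0^{\tau_0}\|G-G^*\|_\infty\,d\tau\ge e^{-Cd\log d}. \tag{20}$$

**Step (d).** Let $\widehat P^i$ be the Riccati matrix of agent $i$'s best response to the other rows of $G$. It exists on $[0,T]$ because the cost is nonnegative and the control weight is positive. Put $E_i=G_{i\cdot}-\widehat P^i_{i\cdot}$, and let $E$ be the matrix with these rows. Completion of squares gives
$$\tfrac12\mathbb E\int_0^T|E_ix_t|^2dt\le\epsilon.$$

The transition matrix $\Psi(t,s)$ of the closed loop under $G$ satisfies $\|\Psi(t,s)^{-1}\|_\infty\le C$. For $t\ge T/2$, therefore,
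$$\mathbb E|E_ix_t|^2\ge\sigma^2\int_0^t|E_i\Psi(t,s)|^2ds\ge\frac cN\|E_i\|_1^2.$$
Summing over $i$ gives
$$\int_0^{\tau_0}\|E\|_\infty^2\,d\tau\le CN^2\epsilon. \tag{21}$$

The matrix $\widehat P^i$ satisfies the first line of (3), with the row $P^j_{j\cdot}$ in $\mathbf A$ replaced by $G_{j\cdot}$ for $j\ne i$ and by $\widehat P^i_{i\cdot}$ for $j=i$. If $\tau_0$ is small in terms of $\Lambda$, then $\|\widehat P^i\|_1\le1$ and $\|P^i\|_1\le1$ on $[0,\tau_0]$. Put $Z=\max_i\|\widehat P^i-P^i\|_1$. Then
$$\|G-G^*\|_\infty\le Z+\|E\|_\infty,\qquad Z(\tau)\le C\int_0^\tau(Z+\|E\|_\infty).$$
By Gronwall's inequality and (21), the left side of (20) is at most $CN\sqrt\epsilon$. This proves the theorem. $\square$

**Corollary (Observed Agents versus Mean-Fields).** *Consider (15)–(16) with $F=0$, $0\neq h\le1$, $T\le T_0$, and independent centred initial states. Fix $\Lambda$ sufficiently large, and require an $\epsilon$-Nash equilibrium for every $N$. As $\epsilon\to0$:*

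1. *the least number of observed agents, among the laws of Theorem 6, is of order $\epsilon^{-1/(2\chi-1)}$;*
2. *the least number of public signals, among linear state feedbacks with $\|G\|_\infty\le\Lambda$, is of order $\log(1/\epsilon)/\log\log(1/\epsilon)$.*

*Proof.* Assumption 3 holds by Theorem 3. The least value of $\mathcal H(\mathcal O)$ over sets of $m$ agents is $O(m^{1-2\chi})$, and it has exactly this order when $N\ge2m+2$. Theorems 5 and 6 give the first assertion. The second follows from Theorem 4 and from Theorem 7 with $N=\lceil Cd\rceil$. $\square$

**Remark 2.** Theorem 7 concerns linear feedback on the current values of the signals. It does not cover laws which store past signals or decode them nonlinearly.
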